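\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\Rd{\mathbb{R}^d}
\def\Zd{\mathbb{Z}^d}
\def\Sph{\mathbb{S}^{d-1}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\XX{\mathcal{X}}
\def\Test{\mathrm{C}_c^{\infty}}
\def\Cont{\mathrm{C}}
\def\Leb{\mathrm{L}}
\def\ud{\mathrm{d}}
\def\eps{\varepsilon}
\def\grid{\mathrm{grid}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{Characterizing Superconvergence in Reproducing Kernel Banach Spaces with Fourier Restriction Estimates}
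\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we find the highest order of convergence that minimal norm interpolation can guarantee on scattered data in the reproducing kernel Banach spaces $\B_{\Phi}^p(\Rd)$, $p\geq2$, of Fasshauer, Hickernell and Ye, and we identify all functions that attain it. In a Hilbert space the standard order can be doubled. Here it is multiplied by $p$, so that the Mat\'ern function of degree $n$ gives the rate $h^{6n}$ for $p=4$ in place of $h^{2n}$. We measure the error in a norm that dominates the $\Leb_p$-norm and reduces to the $\Leb_2$-norm when $p=2$. A function attains the highest order on all data sets if and only if its dual element is a measure satisfying a Fourier restriction estimate, and only the zero function converges faster. The intermediate orders are characterized up to logarithms. For positive dual elements, grids and scattered data have the same superconvergent functions exactly when $p$ is an even integer. Moreover, Stein's restriction conjecture for the sphere is equivalent to the superconvergence of one explicit radial function for each exponent in its range.
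\end{abstract}

\section{Introduction}

Error bounds are a central part of the theory of kernel-based methods. The book~\cite{Wendland} develops them for minimal norm interpolation in a reproducing kernel Hilbert space (RKHS). If this space is a Sobolev space of order $n$ and the data points have fill distance $h$, then the $\Leb_2$-error is $O(h^n)$. The papers~\cite{Schaback1999,Schaback2018,SloanKaarnioja} show that the order doubles on the range of the kernel integral operator, an effect known as \emph{superconvergence}. The recent contributions~\cite{KSW,Wenzel} supply the intermediate orders and inverse theorems, and they prove \emph{saturation}: no nonzero function exceeds the doubled order on all data sets. These results rest on Hilbert space structure.

Fasshauer, Hickernell and Ye~\cite{FHY} associate with one positive definite function $\Phi$ a family of reproducing kernel Banach spaces (RKBSs) $\B_{\Phi}^p(\Rd)$; see also~\cite{XuYe}. For the Mat\'ern function $G_{\theta,n}$ and $p=4$ their support vector machine (SVM) solutions take the form
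\[
s(x)=\sum_{k_1,k_2,k_3=1}^Nc_{k_1}c_{k_2}c_{k_3}G_{\theta,3n}(x-x_{k_1}+x_{k_2}-x_{k_3}).
\]
They report that these were more accurate in experiments than the solutions for $p=2$, but give no error analysis. Minimal norm interpolation in other Banach norms has been analyzed for random samples, for instance in~\cite{KurBizeul,RauhutWard}. We have not found the following question in the literature. \emph{What replaces the doubled order in $\B_{\Phi}^p(\Rd)$, and which functions attain it?}

In this paper we answer this question for all $p\geq2$ and all kernels with $\hat\Phi(\xi)\asymp(1+\abs{\xi})^{-2n}$. The standard order in $\B_{\Phi}^p(\Rd)$ is $m=2n(p-1)/p$. For a real measure $\mu$ on the data domain $\Omega$, let $\tilde\mu(\xi):=\int e^{-ix^T\xi}\ud\mu(x)$ and
\[
T\mu(x):=(2\pi)^{-d/2}\int_{\Rd}\hat\Phi(\xi)^{p-1}\abs{\tilde\mu(\xi)}^{p-2}\tilde\mu(\xi)e^{ix^T\xi}\ud\xi.
\]
We call $\mu$ a \emph{restriction measure} if it satisfies the adjoint Fourier restriction estimate
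\begin{equation}\label{e:restriction}
\norm{\widetilde{\varphi\mu}}_{p}\leq\rho\sup\abs{\varphi},\quad\text{for all bounded real Borel functions }\varphi,
\end{equation}
with some $\rho<\infty$. Theorem~\ref{t:direct} shows that the interpolant $s_{f,X}$ of $f=T\mu$ on any sufficiently dense set $X$ then satisfies
\[
\norm{f-s_{f,X}}_{\Leb_p(\Omega)}\leq C\norm{f-s_{f,X}}_{\M}\leq C\rho^{p-1}h_X^{pm}.
\]
Here $\norm{g}_{\M}$ is a norm that depends only on $\abs{g}$ on $\Omega$ (see Definition~\ref{d:majorant}). The factor $2$ of the Hilbert space theory thus becomes $p$.

Our main result, Theorem~\ref{t:main}, is the exact converse. The rate $h^{pm}$ in this norm on all quasi-uniform sets forces $f=T\mu$ on $\Omega$ for a restriction measure $\mu$, and the rate $o(h^{pm})$ forces $f=0$ on $\Omega$. For $p=2$ the restriction measures are the $\Leb_2$-densities, and we obtain the endpoint that is left out of the inverse theorem~\cite[Theorem~1]{Wenzel}. For $p>2$ they can be singular. Theorem~\ref{t:converse} and Corollary~\ref{c:marchaud} treat all orders between $m$ and $pm$.

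Proposition~\ref{p:grid} shows that on exact grids the role of~\eqref{e:restriction} is taken by the weaker condition $\tilde\mu\in\Leb_p(\Rd)$. The comparison of gridded and scattered data therefore leads to two classical topics of harmonic analysis, the Hardy--Littlewood majorant problem (Corollary~\ref{c:even}) and the restriction problem for the sphere (Corollary~\ref{c:sphere}). In Section~\ref{s:Matern} we also exhibit a class of functions for which the order with $p=4$ is at least three times the order with $p=2$.

\begin{remark}
We consider noise-free data. Our inverse theorems concern the worst data set of a given density, and specially chosen sets may do better. As in the Hilbert space case, the condition $f=T\mu$ involves more than smoothness, because $\mu$ must be supported in $\Omega$. We do not claim that $p=4$ is better than $p=2$ for every function.
\end{remark}

\section{Reproducing Kernel Banach Spaces}\label{s:RKBS}

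In this section we fix notation and collect the facts that we need from~\cite{FHY} and from the geometry of $\Leb_p$-spaces. Functions, distributions and measures in the space variable are real unless otherwise stated, and measures are finite and compactly supported.

Let $2\leq p<\infty$ and $p^{-1}+q^{-1}=1$. We put $\ud\lambda:=(2\pi)^{-d/2}\ud\xi$ and write $\norm{\cdot}_p$ and $\norm{\cdot}_q$ for the norms of $\Leb_p(\Rd;\lambda)$ and $\Leb_q(\Rd;\lambda)$. The Fourier transform is normalized by $f(x)=\int\hat f(\xi)e^{ix^T\xi}\ud\lambda$, and $\tilde u:=(2\pi)^{d/2}\hat u$. Let $\Phi\in\Cont(\Rd)\cap\Leb_1(\Rd)$ be an even positive definite function with $\hat\Phi(\xi)\asymp(1+\abs{\xi})^{-2n}$, where $n>d/2$. We set
\[
m:=2n/q,\qquad w:=\hat\Phi^{-1/q}\asymp(1+\abs{\xi})^m,\qquad w_h:=(1+h\abs{\xi})^m,
\]
and note that $pm=2n(p-1)>d$. The domain $\Omega\subset\Rd$ is compact and satisfies an interior cone condition. The positive constants $c,C,h_0$, and those implicit in $\asymp$, depend only on $\Phi$, $p$ and $\Omega$ unless otherwise stated. We always assume $0<h\leq h_0$, where $h_0\leq1/e$ is sufficiently small.

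The real RKBS $\B:=\B_{\Phi}^p(\Rd)$ consists of the continuous slowly increasing functions with
\[
\norm{f}_{\B}:=\norm{w\hat f}_q<\infty.
\]
It is uniformly convex and smooth (see~\cite[Theorem~5.1 and Remark~5.2]{FHY}). The space $\Test$ of test functions is dense in $\B$, and multiplication by a test function is bounded on $\B$. We fix $0<\alpha<\min\{1,m-d/p\}$. H\"older's inequality gives $\hat f\in\Leb_1(\Rd)$ and
\begin{equation}\label{e:holder}
\abs{f(x)}\leq C\norm{f}_{\B},\qquad\abs{f(x)-f(y)}\leq C\abs{x-y}^{\alpha}\norm{f}_{\B}.
\end{equation}

We identify $\B'$ with the space of distributions $u$ such that $\norm{u}_{\B'}:=\norm{\tilde u/w}_p<\infty$, under the pairing $\langle f,u\rangle:=\int\hat f\,\overline{\tilde u}\,\ud\lambda$. Every measure $\mu$ belongs to $\B'$, and $\langle f,\mu\rangle=\int f\ud\mu$. The derivative of $\frac1q\norm{\cdot}_{\B}^q$ is the bijection $J:\B\to\B'$, with inverse $T$, given by
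\[
\widetilde{Jf}=w^q\abs{\hat f}^{q-2}\hat f,\qquad\widehat{Tu}=w^{-p}\abs{\tilde u}^{p-2}\tilde u.
\]
We call $Jf$ the \emph{dual element} of $f$. As a functional it is a positive multiple of the one in~\cite{FHY}. The \emph{duality gap}, or Bregman distance, is
\[
\Delta(f,u):=\tfrac1q\norm{f}_{\B}^q+\tfrac1p\norm{u}_{\B'}^p-\langle f,u\rangle\geq0,
\]
and it vanishes exactly when $u=Jf$. For $f,g\in\B$, $u\in\B'$ and measurable $0\leq\vartheta\leq1$ we have
\begin{gather}
\tfrac12\left(\norm{f+g}_{\B}^q+\norm{f-g}_{\B}^q\right)\leq\norm{f}_{\B}^q+\norm{g}_{\B}^q,\label{e:clarkson}\\
\norm{u-Jf}_{\B'}^p\leq C\Delta(f,u),\label{e:convex}\\
\int\vartheta\abs{w\hat f}^q\ud\lambda\leq C\Delta(f,u)+C\int\vartheta\abs{\tilde u/w}^p\ud\lambda.\label{e:local}
\end{gather}
Each follows by integrating a pointwise inequality. The first is Clarkson's. For the others, let $F:=w\hat f$, $U:=\tilde u/w$ and $W:=\abs{F}^{q-2}F$. The integrand of $\Delta(f,u)$ is $\frac1q\abs{F}^q+\frac1p\abs{U}^p-\operatorname{Re}F\overline U$. This is the remainder at $U$ of the linear Taylor expansion of $\frac1p\abs{\cdot}^p$ about $W$, so it is at least $c\abs{U-W}^p$. By Young's inequality it is also at least $\frac1{2q}\abs{F}^q-C\abs{U}^p$.

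\subsection{Optimal Recovery}

For a finite set $X=\{x_1,\ldots,x_N\}\subset\Omega$, let $s_{f,X}$ be the element of least norm in $\B$ that agrees with $f$ on $X$. According to~\cite[Lemma~4.1]{FHY}, we have $Js_{f,X}=\sum_kc_k\delta_{x_k}$. By convexity, $s_{f,X}$ is also the SVM solution for the loss $\abs{y-t}$ and the regularization $\frac{\tau}{q}\norm{\cdot}_{\B}^q$ whenever $\tau>0$ and $\tau\max_k\abs{c_k}\leq1$. We define the \emph{norm deficit}
\[
D_X(f):=\tfrac1q\left(\norm{f}_{\B}^q-\norm{s_{f,X}}_{\B}^q\right),
\]
which equals $\frac12\norm{f-s_{f,X}}_{\B}^2$ when $p=2$. The definitions give
\begin{equation}\label{e:identity}
D_X(f)+\Delta(s_{f,X},u)=\Delta(f,u)+\langle f-s_{f,X},u\rangle,\quad u\in\B'.
\end{equation}
Taking $u=Js_{f,X}$ and $u=Jf$, we find
\begin{equation}\label{e:deficit}
\Delta(f,Js_{f,X})=D_X(f)\leq\langle f-s_{f,X},Jf\rangle.
\end{equation}

The data depend only on $f|_{\Omega}$. We call $f\in\B$ \emph{minimal} if it is the extension of $f|_{\Omega}$ of least norm. Each element of the space $\B_{\Phi}^p(\Omega)$ of~\cite[Theorem~5.6]{FHY} is the restriction of exactly one minimal function. A function $f$ is minimal if and only if $Jf$ annihilates all elements of $\B$ that vanish on $\Omega$. In particular $Jf$ is then supported in $\Omega$, and $T\mu$ is minimal for every measure $\mu$ on $\Omega$.

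\subsection{Data Points}

Let $h_X:=\max_{x\in\Omega}\operatorname{dist}(x,X)$ and $\Omega_{\eps}:=\{x:\operatorname{dist}(x,\Omega)\leq\eps\}$. There is a finite set $V\subset\Rd$ such that, for $\eps\leq h_0$,
\begin{equation}\label{e:cone}
\text{each $x\in\Omega_{\eps}$ has some $v\in V$ for which the ball $B(x+\eps v,\eps)$ lies in $\Omega$.}
\end{equation}
Indeed, the cone at a point of $\Omega$ nearest to $x$ contains a ball of radius $3\eps$ centered at distance $C\eps$ from its vertex, and we take for $V$ a $1$-net of the sphere of radius $C$.

Given $h$, we always write $\delta:=c_0h$, where $c_0^{-1}:=\sqrt d\,(1+\max_{v\in V}\abs{v})$. For a shift $y\in\Rd$, the \emph{cells} are those cubes $y+\delta(z+[-\frac14,\frac14]^d)$, $z\in\Zd$, that lie in $\Omega$. Let $\XX_h$ be the family of all sets obtained by choosing a shift and one point from each cell. If all chosen points are centers, we call the set a \emph{grid}. Every $X\in\XX_h$ has $h_X\leq h$ by~\eqref{e:cone}, and its points are at least $\delta/2$ apart. Thus these sets are quasi-uniform.

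\section{Superconvergence in Reproducing Kernel Hilbert Spaces}\label{s:RKHS}

For comparison we state the known results for $p=2$ on a compact Lipschitz region $\Omega$. They are not used in our proofs. Let $\mathcal H_{\vartheta}(\Omega)$ be the range of the power $\vartheta/2$ of the operator $v\mapsto\int_{\Omega}\Phi(\cdot-y)v(y)\ud y$ on $\Leb_2(\Omega)$.

\begin{theorem}[{\cite{Schaback1999,KSW}}]
If $f\in\mathcal H_{\vartheta}(\Omega)$ and $1\leq\vartheta\leq2$, then $\norm{f-s_{f,X}}_{\Leb_2(\Omega)}=O(h_X^{\vartheta n})$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1]{Wenzel}}]\label{t:wenzel}
Suppose that $\norm{f-s_{f,X}}_{\Leb_2(\Omega)}=O(h_X^{\beta})$ for all quasi-uniform $X$. If $0<\beta\leq2n$, then $f\in\mathcal H_{\vartheta}(\Omega)$ for all $\vartheta<\beta/n$. If $\beta>2n$, then $f=0$ on $\Omega$.
\end{theorem}

\begin{remark}
The paper~\cite{Wenzel} also covers kernels that are not translation invariant, other approximants and functions outside the RKHS. We do not pursue these directions. The decay of the norm deficit for $p=2$ is used in~\cite{WTF} to estimate RKHS norms from data.
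\end{remark}

\section{Superconvergence in Reproducing Kernel Banach Spaces}\label{s:direct}

In Section~\ref{s:RKHS} the space $\Leb_2(\Omega)$ measures both the error and the dual element. For $p>2$ these two roles are taken by a pair of norms in duality.

\begin{definition}\label{d:majorant}
The \emph{majorant norm} of $g\in\Cont(\Omega)$ and the \emph{restriction constant} of a measure $\mu$ on $\Rd$ are
\begin{align*}
\norm{g}_{\M}&:=\inf\Big\{\sum_{i=1}^I\norm{\hat a_i}_q:\ I\in\mathbb N,\ a_i\in\Test,\ \abs{g}\leq\sum_{i=1}^I\abs{a_i}\text{ on }\Omega\Big\},\\
\rho(\mu)&:=\sup\Big\{\int\abs{a}\,\ud\abs{\mu}:\ a\in\Test,\ \norm{\hat a}_q\leq1\Big\}.
\end{align*}
\end{definition}

Since $\int\abs{a}\,\ud\abs{\mu}=\sup_{\abs{\varphi}\leq1}\langle a,\varphi\mu\rangle$, the number $\rho(\mu)$ is the best constant in~\eqref{e:restriction}.

\begin{lemma}\label{l:norms}
\begin{enumerate}
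\item[(i)] We have $c\norm{g}_{\Leb_p(\Omega)}\leq\norm{g}_{\M}\leq C\max_{\Omega}\abs{g}$, and $\norm{a}_{\M}\leq\norm{\hat a}_q$ for $a\in\B$. If $p=2$, then $\norm{\cdot}_{\M}$ is a constant multiple of $\norm{\cdot}_{\Leb_2(\Omega)}$.
\item[(ii)] If $\mu$ is a restriction measure on $\Omega$, then $\int\abs{g}\,\ud\abs{\mu}\leq\rho(\mu)\norm{g}_{\M}$. Conversely, if $u\in\B'$ and $\langle g,u\rangle\leq A\norm{g}_{\M}$ for all $g\in\B$, then $u$ is a measure on $\Omega$ with $\rho(u)\leq A$.
\item[(iii)] We have $\rho(v\,\ud x)\leq C\norm{v}_{\Leb_q(\Omega)}$ for $v\in\Leb_q(\Omega)$. If $p$ is an even integer, then $\rho(\mu)=\norm{\widetilde{\abs{\mu}}}_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound is the Hausdorff--Young inequality. For the upper bound we use a multiple of a fixed cutoff function as a majorant. The bound for $a\in\B$ then follows by density and~\eqref{e:holder}. For $p=2$ we use Plancherel's theorem and approximate $\abs{g}1_{\Omega}$ from above in $\Leb_2(\Rd)$ by test functions.

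(ii) The first claim is immediate. In the second, $u$ extends to a bounded functional on $\Cont(\Omega)$ by (i), so it is a measure, and the hypothesis holds for all $g\in\Cont(\Omega)$. Taking the supremum over $\abs{g}\leq\abs{a}$ gives $\int\abs{a}\,\ud\abs{u}\leq A\norm{\hat a}_q$.

(iii) The first claim is again the Hausdorff--Young inequality. For $p=2k$ we apply Plancherel's theorem to the convolution powers, which satisfy $\abs{(\varphi\mu)^{*k}}\leq\abs{\mu}^{*k}$ when $\abs{\varphi}\leq1$. Equality holds when $\varphi\mu=\abs{\mu}$.
\end{proof}

We study the worst errors
\[
E(f,h):=\sup_{X\in\XX_h}\norm{f-s_{f,X}}_{\M},\qquad\omega(f,h):=\sup_{X\in\XX_h}D_X(f),
\]
and write $\omega_{\grid}(f,h)$ for the supremum of $D_X(f)$ over the grids in $\XX_h$. We compare them with the $K$-functional
\[
\K(f,h):=\inf\left\{\Delta(f,\mu)+h^{pm}\rho(\mu)^p:\ \mu\text{ is a measure on }\Omega\right\}.
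\]

The argument used in Hilbert spaces bounds $\norm{f-s_{f,X}}_{\B}^2$ by a multiple of the norm deficit, and it leads only to the order $2m$. We work instead with the high frequencies of the error, where~\eqref{e:local} provides the better power $q$. Let
\[
\vartheta_h(\xi):=\min\{1,h\abs{\xi}\}^{pm},\qquad\abs{g}_h:=\norm{\vartheta_h^{1/q}w\hat g}_q,\qquad r:=\lceil pm\rceil.
\]
Because $pm=pm/q+m$, we have
\begin{equation}\label{e:weights}
w_h\min\{1,h\abs{\xi}\}^r\leq Ch^m\vartheta_h^{1/q}w,\qquad\vartheta_h^{1/p}/w\leq Ch^m/w_h.
\end{equation}

\begin{lemma}\label{l:zeros}
If $g\in\B$ vanishes on a finite set $X\subset\Omega$ with $h_X\leq h$, then $\norm{g}_{\M}\leq Ch^m\abs{g}_h$.
\end{lemma}

\begin{proof}
We use local polynomial reproduction~\cite[Theorem~3.14]{Wendland}. For each $x\in\Omega$ there are real weights $\ell_j$ with $\sum_j\abs{\ell_j}\leq C$ such that $\sum_j\ell_jP(x_j)=P(x)$ for all polynomials of degree less than $r$, and $\ell_j=0$ unless $y_j:=(x_j-x)/h$ satisfies $\abs{y_j}\leq C_1$. Since $g$ vanishes on $X$,
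\[
g(x)=\int\hat g(\xi)e^{ix^T\xi}\Big(1-\sum_j\ell_je^{ihy_j^T\xi}\Big)\ud\lambda.
\]
We divide $\Rd$ into the cubes $P_z:=h^{-1}(z+[-\frac12,\frac12)^d)$, $z\in\Zd$. On $P_z$ we expand the bracket in powers of $h\xi-z$. The coefficient of $(h\xi-z)^{\beta}$ has modulus at most $CC_1^{\abs{\beta}}/\beta!$, and it vanishes if $z=0$ and $\abs{\beta}<r$. Omitting these indices, we obtain
\[
\abs{g(x)}\leq C\sum_{z,\beta}\frac{C_1^{\abs{\beta}}}{\beta!}\abs{a_{z,\beta}(x)},\quad x\in\Omega,\qquad\text{where }\hat a_{z,\beta}:=(h\xi-z)^{\beta}1_{P_z}\hat g.
\]
The complex-valued functions $a_{z,\beta}$ do not depend on the weights $\ell_j$, and the series converges uniformly because $\hat g$ is integrable. Lemma~\ref{l:norms}(i), applied to real and imaginary parts, gives
\[
\norm{g}_{\M}\leq C\sum_{z,\beta}\frac{C_1^{\abs{\beta}}}{\beta!}\norm{\hat a_{z,\beta}}_q.
\]
For $z=0$ and $\abs{\beta}\geq r$ we have $\norm{\hat a_{0,\beta}}_q\leq Ch^m\abs{g}_h$ by~\eqref{e:weights}. For $z\neq0$ we have $\vartheta_h^{1/q}w\geq c(\abs{z}/h)^m$ on $P_z$. Hence, by H\"older's inequality,
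\[
\sum_{z\neq0}\norm{\hat a_{z,\beta}}_q\leq Ch^m\Big(\sum_{z\neq0}\abs{z}^{-pm}\Big)^{1/p}\abs{g}_h.
\]
The last series converges since $pm>d$. Summation over $\beta$ completes the proof.
\end{proof}

\begin{lemma}\label{l:absorb}
Let $f\in\B$, $u\in\B'$ and $e:=f-s_{f,X}$. Suppose that $\eps\geq h^m\norm{\tilde u/w_h}_p$ and $\langle e,u\rangle\leq\eps\abs{e}_h$. Then
\[
D_X(f)+\abs{e}_h^q\leq C\left(\Delta(f,u)+\eps^p\right).
\]
\end{lemma}

\begin{proof}
Let $\Delta_1:=\Delta(f,u)$ and $\Delta_2:=\Delta(s_{f,X},u)$. We apply~\eqref{e:local} with $\vartheta=\vartheta_h$ to both $f$ and $s_{f,X}$. Together with~\eqref{e:weights} this gives
\[
\abs{e}_h^q\leq C(\Delta_1+\Delta_2+\eps^p).
\]
By Young's inequality, $\langle e,u\rangle\leq\frac12(\Delta_1+\Delta_2)+C\eps^p$. Identity~\eqref{e:identity} now yields $D_X(f)+\frac12\Delta_2\leq\frac32\Delta_1+C\eps^p$. This bounds $D_X(f)$ and $\Delta_2$, and therefore also $\abs{e}_h^q$.
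\end{proof}

\begin{theorem}\label{t:direct}
For all $f\in\B$ and all finite $X\subset\Omega$ with $h_X\leq h$,
\[
D_X(f)\leq C\K(f,h),\qquad\norm{f-s_{f,X}}_{\M}\leq Ch^m\K(f,h)^{1/q}.
\]
In particular, if $f=T\mu$ for a restriction measure $\mu$ on $\Omega$, then
\[
D_X(f)\leq C\rho(\mu)^ph^{pm},\qquad\norm{f-s_{f,X}}_{\M}\leq C\rho(\mu)^{p-1}h^{pm}.
\]
\end{theorem}

\begin{proof}
Let $e:=f-s_{f,X}$ and let $\mu$ be any restriction measure on $\Omega$. Lemmas~\ref{l:norms}(ii) and~\ref{l:zeros} give $\langle e,\mu\rangle\leq Ch^m\rho(\mu)\abs{e}_h$. Since $\norm{\tilde\mu}_p\leq\rho(\mu)$, Lemma~\ref{l:absorb} applies with $u=\mu$ and $\eps=Ch^m\rho(\mu)$. We take the infimum over $\mu$ and use Lemma~\ref{l:zeros} once more. The special case follows from $\Delta(T\mu,\mu)=0$.
\end{proof}

\begin{remark}
The choice $\mu=0$ gives the standard bound $Ch^m\norm{f}_{\B}$ for every $f\in\B$. Conditions on the dual element and estimates of Bregman distances are familiar from variational regularization~\cite{BurgerOsher}. In that theory an improvement of the exponent $1/2$ to $1/q$ is known for $\ell_q$-penalties and sparse solutions~\cite{GHS}, and Lemma~\ref{l:absorb} exploits the same feature of $\abs{\cdot}^q$.
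\end{remark}

\section{Constructing Restriction Measures from Convergence Rates}\label{s:inverse}

Now we reverse Theorem~\ref{t:direct}. The idea is to add to a given function an oscillation that is large enough to create a zero in every cell, and to use these zeros as data points.

For $\phi\in\Test$, $\eps>0$ and $y\in\Rd$, we define
\[
Q^{\phi}_{\eps,y}a:=\sum_{z\in\Zd}a(y+\eps z)\,\phi\left(\frac{\cdot-y}{\eps}-z\right).
\]
For $a\in\Test$ the Poisson summation formula gives
\begin{equation}\label{e:poisson}
\widehat{Q^{\phi}_{\eps,y}a}(\xi)=\tilde\phi(\eps\xi)\sum_{l\in\Zd}\hat a(\xi+2\pi l/\eps)e^{2\pi il^Ty/\eps}.
\end{equation}
We fix an even nonnegative $\psi\in\Test$ supported in $B(0,\frac14)$ with $\int\psi=1$ and $\psi(0)\geq1$, and we set $\psi_L:=\psi(L\,\cdot)$. The mean over $y\in[0,\eps)^d$ is denoted by $\mathbb E_y$. Families of shifted grids are also used in~\cite{Wenzel}.

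\begin{lemma}\label{l:shift}
For $a\in\Test$, $\eps>0$ and $L\geq1$, we have $\mathbb E_y\norm{w_{\eps}\widehat{Q^{\psi_L}_{\eps,y}a}}_q\leq CL^{m-d/p}\norm{\hat a}_q$.
\end{lemma}

\begin{proof}
The characters in~\eqref{e:poisson} are orthonormal in $y$ and $q\leq2$. Hence the mean of the $q$th power of the modulus of the sum in~\eqref{e:poisson} is at most $\sum_l\abs{\hat a(\xi+2\pi l/\eps)}^q$. It follows that
\[
\mathbb E_y\norm{w_{\eps}\widehat{Q^{\psi_L}_{\eps,y}a}}_q^q\leq\norm{\hat a}_q^q\,\sup_{\eta\in\Rd}\sum_{l}(1+\abs{\eta+2\pi l})^{mq}L^{-dq}\Big|\tilde\psi\Big(\frac{\eta+2\pi l}{L}\Big)\Big|^q.
\]
Since $\tilde\psi$ decreases rapidly, the supremum is at most $CL^{mq-dq+d}$.
\end{proof}

\subsection{Inverse Theorems for All Orders}

The majorant norm involves a sum of absolute values, whereas we need a single oscillating function. We pass from one to the other with Cauchy random variables. This use of stable laws comes from Maurey--Nikishin factorization theory, and the truncation below is the usual proof that $\Leb_q$ has stable type $1$ (see~\cite[Chapter~9]{LT}).

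\begin{lemma}\label{l:cauchy}
Let $\gamma:=m/d+1/q$ and $t_h:=ch^m(\log\frac1h)^{-\gamma}$, with $c$ sufficiently small. For every $g\in\B$ and $S>\norm{g}_{\M}$ there is $A\in\B$ with $\norm{A}_{\B}\leq S/t_h$ such that each of $g+A$ and $g-A$ vanishes on some member of $\XX_h$.
\end{lemma}

\begin{proof}
Choose $a_i\in\Test$ with $\abs{g}\leq\sum_i\abs{a_i}$ on $\Omega$ and $\sum_i\norm{\hat a_i}_q\leq S$. For any shift there are at most $C_2h^{-d}$ cells. Let $L$ be the least positive integer with $2C_2h^{-d}(3/4)^{L^d}\leq1/4$, so that $L^d\leq C\log\frac1h$. We pick points $\eta_j\in[-\frac14,\frac14]^d$, $1\leq j\leq L^d$, at mutual distances at least $1/(2L)$, and put
\[
A_{ij}:=Q^{\psi_L}_{\delta,y+\delta\eta_j}a_i.
\]
Since $w\leq Ch^{-m}w_{\delta}$, Lemma~\ref{l:shift} provides a shift $y$ for which
\[
\sum_{i,j}\norm{A_{ij}}_{\B}\leq M:=Ch^{-m}L^{m+d/q}S.
\]
We fix this shift and let $A:=\sum_{i,j}\zeta_{ij}A_{ij}$ with independent standard Cauchy variables $\zeta_{ij}$.

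We first locate the zeros. A cell with index $z$ contains the points $x_{zj}:=y+\delta(z+\eta_j)$. Because of the support of $\psi_L$,
\[
A(x_{zj})=\psi(0)\sum_i\zeta_{ij}a_i(x_{zj}).
\]
For fixed $z$ these values are independent. Each is a standard Cauchy variable multiplied by $\psi(0)\sum_i\abs{a_i(x_{zj})}\geq\abs{g(x_{zj})}$. So each of the events $A(x_{zj})\geq\abs{g(x_{zj})}$ and $A(x_{zj})\leq-\abs{g(x_{zj})}$ has probability at least $1/4$. By the choice of $L$, with probability at least $3/4$ every cell contains a point of each kind. Then $g+A$ and $g-A$ both have a zero in every cell, by the intermediate value theorem.

Next we bound the norm. A standard Cauchy variable satisfies $\mathbb P(\abs{\zeta}>s)\leq1/s$ and $\mathbb E\abs{\zeta}^q1_{\abs{\zeta}\leq s}\leq Cs^{q-1}$. For $\Lambda>1$, let $A'$ be the sum of those terms $\zeta_{ij}A_{ij}$ whose norm is at most $\Lambda M$. Then $\mathbb P(A\neq A')\leq1/\Lambda$. The truncated terms are independent and symmetric, so repeated use of~\eqref{e:clarkson} gives
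\[
\mathbb E\norm{A'}_{\B}^q\leq C(\Lambda M)^{q-1}\sum_{i,j}\norm{A_{ij}}_{\B}\leq C\Lambda^{q-1}M^q.
\]
Therefore $\mathbb P(\norm{A}_{\B}>\Lambda M)\leq C/\Lambda$, which is at most $1/2$ for a suitable constant $\Lambda$. Some realization of $A$ has both required properties.
\end{proof}

\begin{theorem}\label{t:converse}
For every $f\in\B$ there is a measure $\mu_h$ on $\Omega$ such that
\begin{equation}\label{e:converse}
\Delta(f,\mu_h)+\tfrac1p\,t_h^p\rho(\mu_h)^p\leq\omega(f,h).
\end{equation}
Consequently, $c(\log\frac1h)^{-p\gamma}\K(f,h)\leq\omega(f,h)\leq C\K(f,h)$.
\end{theorem}

\begin{proof}
Write $t:=t_h$. The functional
\[
\Psi(g):=\tfrac1q\norm{f-g}_{\B}^q+\tfrac1qt^{-q}\norm{g}_{\M}^q
\]
is convex, continuous and coercive on the reflexive space $\B$, so it has a minimizer $g$. Let $S>\norm{g}_{\M}$ and let $A$ be as in Lemma~\ref{l:cauchy}. Each of the functions $f-g\mp A$ interpolates $f$ on a member of $\XX_h$. By~\eqref{e:clarkson},
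\[
\norm{f}_{\B}^q-q\,\omega(f,h)\leq\min_{\pm}\norm{f-g\mp A}_{\B}^q\leq\norm{f-g}_{\B}^q+(S/t)^q.
\]
We let $S$ decrease to $\norm{g}_{\M}$. With $\Gamma:=t^{-q}\norm{g}_{\M}^q$ we obtain
\begin{equation}\label{e:defect}
\tfrac1q\left(\norm{f}_{\B}^q-\norm{f-g}_{\B}^q\right)\leq\omega(f,h)+\Gamma/q.
\end{equation}

Let $\mu_h:=J(f-g)$. For $v\in\B$, the inequality $\Psi(g+sv)\geq\Psi(g)$ and the triangle inequality for $\norm{\cdot}_{\M}$ give, as $s\downarrow0$,
\[
\langle v,\mu_h\rangle\leq t^{-q}\norm{g}_{\M}^{q-1}\norm{v}_{\M}.
\]
By Lemma~\ref{l:norms}(ii), $\mu_h$ is a measure on $\Omega$ with $t^p\rho(\mu_h)^p\leq\Gamma$. Differentiating $\Psi(sg)$ at $s=1$ gives $\langle g,\mu_h\rangle=\Gamma$. Since $\Delta(f-g,\mu_h)=0$, we conclude from~\eqref{e:defect} that
\[
\Delta(f,\mu_h)=\tfrac1q\left(\norm{f}_{\B}^q-\norm{f-g}_{\B}^q\right)-\Gamma\leq\omega(f,h)-\Gamma/p.
\]
This proves~\eqref{e:converse} and the lower bound for $\omega(f,h)$. The upper bound is Theorem~\ref{t:direct}.
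\end{proof}

\begin{remark}
The second half of this proof is convex duality of the kind that relates Tikhonov functionals to source conditions (see~\cite{Flemming,Miller}). It is Lemma~\ref{l:cauchy} that connects it with interpolation. We do not know whether the logarithm can be removed.
\end{remark}

\begin{corollary}\label{c:marchaud}
If $f$ is minimal and $h_j:=2^{-j}h$, then
\begin{equation}\label{e:marchaud}
\omega(f,h)^{1/q}\leq C\sum_{j=0}^{\infty}h_j^{-m}\left(\log\tfrac1{h_j}\right)^{\gamma}E(f,h_j).
\end{equation}
Thus, for $0<\beta\leq pm$, the bound $\K(f,h)=O(h^{\beta})$ implies $E(f,h)=O(h^{m+\beta/q})$, which in turn implies $\K(f,h)=O(h^{\beta}(\log\frac1h)^{(p+q)\gamma})$.
\end{corollary}

\begin{proof}
We use~\eqref{e:identity} with $u=\mu_{h/2}$. Put $a:=\omega(f,h/2)^{1/q}$ and $b:=CE(f,h)/t_h$. By~\eqref{e:converse} and Lemma~\ref{l:norms}(ii),
\[
\omega(f,h)\leq\Delta(f,\mu_{h/2})+\rho(\mu_{h/2})E(f,h)\leq a^q+a^{q-1}b\leq(a+b)^q.
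\]
Iteration gives~\eqref{e:marchaud} once we know that $\omega(f,h)\to0$ as $h\to0$. To see this, let $h_{X_k}\to0$. By~\eqref{e:holder}, every weak limit point of the bounded sequence $s_{f,X_k}$ agrees with $f$ on $\Omega$, so its norm is at least $\norm{f}_{\B}$. Weak lower semicontinuity of the norm shows that $D_{X_k}(f)\to0$. The last statement follows from~\eqref{e:marchaud} and Theorems~\ref{t:direct} and~\ref{t:converse}.
\end{proof}

\subsection{The Saturation Class}

At the highest order we can remove the logarithm, by placing the oscillation on a much finer scale than the function being tested. For $f\in\B$ we write
\[
u:=Jf,\qquad u_{\eps}:=u*\eps^{-d}\psi(\cdot/\eps),\qquad\kappa(h):=h^{-m}\omega(f,h)^{1/p}.
\]

\begin{lemma}\label{l:test}
\begin{enumerate}
\item[(i)] If $a,b\in\Test$ and $\abs{b}\leq\abs{a}$, then $\abs{\langle b,u\rangle}\leq C\kappa(h)\left(h^m\norm{b}_{\B}+\norm{w_h\hat a}_q\right)$.
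\item[(ii)] We have $\norm{\tilde u/w_h}_p\leq Ch^{-m}\omega_{\grid}(f,h)^{1/p}\leq C\kappa(h)$.
\item[(iii)] If $f$ is minimal, $\eps\leq h_0$ and $h\leq\eps^{1+d/m}$, then $\rho(u_{\eps})\leq C\kappa(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g\in\B$ vanishes on $X$, then $\langle g,Js_{f,X}\rangle=0$. Hence~\eqref{e:convex} and~\eqref{e:deficit} give
\begin{equation}\label{e:fool}
\abs{\langle g,u\rangle}\leq CD_X(f)^{1/p}\norm{g}_{\B}.
\end{equation}

(i) Let $g_{\pm}(x):=b(x)\pm a(x)\sin(2\pi e_1^Tx/\delta)$, where $e_1$ is the first unit vector. On each cell with shift $0$ the sine takes the values $1$ and $-1$. If $a$ has a zero in the cell, then so does $g_{\pm}$. Otherwise $g_{\pm}/a$ is continuous on the cell and takes a nonnegative and a nonpositive value. Thus $g_{\pm}$ vanishes on a member of $\XX_h$. Multiplication by the sine shifts the Fourier transform by $\pm2\pi e_1/\delta$, so
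\[
\norm{g_{\pm}}_{\B}\leq\norm{b}_{\B}+Ch^{-m}\norm{w_h\hat a}_q.
\]
We apply~\eqref{e:fool} to $g_{\pm}$ and use $b=(g_++g_-)/2$.

(ii) For $b=a$ the functions $g_{\pm}$ vanish on the grids with shifts $\mp\delta e_1/4$. The same argument gives $\abs{\langle a,u\rangle}\leq Ch^{-m}\omega_{\grid}(f,h)^{1/p}\norm{w_h\hat a}_q$, and the claim follows by duality.

(iii) The smooth function $u_{\eps}$ is supported in $\Omega_{\eps}$. Fix $a\in\Test$, and let $b:=\abs{a}\operatorname{sign}(u_{\eps})$ and $Q_y:=Q^{\psi}_{\eps,y}$. Then $Q_ya$ and $Q_yb$ are test functions. Their bumps have disjoint supports, so $\abs{Q_yb}\leq\abs{Q_ya}$. Moreover,
\[
\mathbb E_y\langle Q_yb,u\rangle=\mathbb E_y\,\eps^d\sum_z(bu_{\eps})(y+\eps z)=\int\abs{a}\abs{u_{\eps}}\,\ud x.
\]
Lemma~\ref{l:shift} and $w_h\leq w_{\eps}$ give $\mathbb E_y\norm{w_h\widehat{Q_ya}}_q\leq C\norm{\hat a}_q$. Since $\norm{\psi(\cdot/\eps)}_{\B}\leq C\eps^{-m}$, the triangle and Hausdorff--Young inequalities give
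\[
\mathbb E_y\norm{Q_yb}_{\B}\leq C\eps^{-m-d}\norm{a}_{\Leb_1(\Omega_{\eps})}\leq Ch^{-m}\norm{\hat a}_q.
\]
We apply (i) to the pair $Q_ya,Q_yb$ and take the mean over $y$.
\end{proof}

\begin{theorem}\label{t:main}
For a minimal $f\in\B_{\Phi}^p(\Rd)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $E(f,h)=O(h^{pm})$ as $h\to0$;
\item[(b)] $\omega(f,h)=O(h^{pm})$ as $h\to0$;
\item[(c)] $f=T\mu$ for a restriction measure $\mu$ on $\Omega$.
\end{enumerate}
In this case, for all $h$ below a threshold depending on $f$,
\[
E(f,h)\asymp\rho(\mu)^{p-1}h^{pm},\qquad\omega(f,h)\asymp\rho(\mu)^ph^{pm}.
\]
In particular, if either quantity is $o(h^{pm})$, then $f=0$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:direct} shows that (c) implies (a) and both upper bounds.

Suppose that (b) holds, and let $\kappa_0:=\liminf_{h\to0}\kappa(h)<\infty$. Lemma~\ref{l:test}(iii) gives $\rho(u_{\eps})\leq C\kappa_0$ for all small $\eps$. Testing with a fixed cutoff function, we see that the $u_{\eps}$ are bounded in $\Leb_1(\Rd)$. They converge to $u$ as distributions, so $u$ is a measure on $\Omega$ and the convergence is weak-$*$. Each map $\nu\mapsto\int\abs{a}\,\ud\abs{\nu}$ is weak-$*$ lower semicontinuous. Hence
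\begin{equation}\label{e:liminf}
\rho(u)\leq C\liminf_{h\to0}\kappa(h),
\end{equation}
and (c) holds with $\mu=u$. Inequality~\eqref{e:liminf} is also the lower bound for $\omega(f,h)$. The lower bound for $E(f,h)$ follows, because $\omega(f,h)\leq\rho(u)E(f,h)$ by~\eqref{e:deficit}.

It remains to show that (a) implies (b). We write $C_f$ for constants that may depend on $f$. From (a) and~\eqref{e:marchaud} we get the preliminary bound
\begin{equation}\label{e:apriori}
\kappa(h)\leq C_f\left(\log\tfrac1h\right)^{\gamma}.
\end{equation}
We improve it by comparing two scales. Let $\eps:=h^{pm/\alpha}$ and $\nu:=(1+d/m)pm/\alpha>1$, so that $h^{\nu}=\eps^{1+d/m}$. Fix $X\in\XX_h$ and let $e:=f-s_{f,X}$. Since $\norm{e}_{\B}\leq2\norm{f}_{\B}$, inequality~\eqref{e:deficit} gives
\begin{equation}\label{e:split}
D_X(f)\leq\int\abs{e}\abs{u_{\eps}}\,\ud x+2\norm{f}_{\B}\norm{u-u_{\eps}}_{\B'}.
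\end{equation}
If $\abs{e}\leq\sum_i\abs{a_i}$ on $\Omega$, then~\eqref{e:holder} and~\eqref{e:cone} show that
\[
\abs{e(x)}\leq\sum_{v\in V}\sum_i\abs{a_i(x+\eps v)}+C_f\eps^{\alpha},\quad x\in\Omega_{\eps}.
\]
Translation does not change $\norm{\hat a_i}_q$. By Lemma~\ref{l:test}(iii), the integral in~\eqref{e:split} is therefore at most $C\kappa(h^{\nu})(\norm{e}_{\M}+C_f\eps^{\alpha})$. For the second term, we consider $\eps\abs{\xi}\leq1$ and $\eps\abs{\xi}>1$ separately and find
\[
\abs{1-\tilde\psi(\eps\xi)}/w\leq C\min\{1,\eps\abs{\xi}\}/w\leq C\eps^{\alpha}/w_{\eps}\leq C\eps^{\alpha}/w_{h^{\nu}}.
\]
Lemma~\ref{l:test}(ii) then gives $\norm{u-u_{\eps}}_{\B'}\leq C\eps^{\alpha}\kappa(h^{\nu})$. Since $\eps^{\alpha}=h^{pm}$, assumption (a) and~\eqref{e:split} yield
\[
\kappa(h)^p\leq C_f\,\kappa(h^{\nu}),\quad h\leq h_0.
\]
We may take $C_f\geq1$. Iterating $j$ times and using~\eqref{e:apriori}, we obtain
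\[
\kappa(h)\leq C_f^{1/(p-1)}\kappa\big(h^{\nu^j}\big)^{p^{-j}}\leq C_f^{1/(p-1)}\left(C_f\left(\nu^j\log\tfrac1h\right)^{\gamma}\right)^{p^{-j}}.
\]
The last factor tends to $1$ as $j\to\infty$. Thus $\kappa$ is bounded, which is (b).
\end{proof}

\begin{remark}
Let $p=2$. Then Theorem~\ref{t:main} says that a function in the RKHS has $\Leb_2(\Omega)$-error $O(h^{2n})$ uniformly over $\XX_h$ if and only if it belongs to $\mathcal H_2(\Omega)$. At this rate Theorem~\ref{t:wenzel} gives membership in $\mathcal H_{\vartheta}(\Omega)$ only for $\vartheta<2$.
\end{remark}

\subsection{Gridded and Scattered Data}

\begin{proposition}\label{p:grid}
Suppose that $u=Jf$ is supported in the interior of $\Omega$. For all $h$ below a threshold depending on this support,
\[
\omega_{\grid}(f,h)\asymp h^{pm}\norm{\tilde u/w_h}_p^p.
\]
Hence $\omega_{\grid}(f,h)=O(h^{pm})$ if and only if $\tilde u\in\Leb_p(\Rd)$. If $u$ is a positive measure and $p$ is an even integer, then also $\omega(f,h)\asymp\omega_{\grid}(f,h)$ for these $h$.
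\end{proposition}

\begin{proof}
The lower bound is Lemma~\ref{l:test}(ii). For the upper bound, choose $\phi\in\Test$ with $\tilde\phi(\eta+2\pi l)=1_{l=0}+O(\abs{\eta}^r)$ as $\eta\to0$, for all $l\in\Zd$. These are the Strang--Fix conditions. They are met by the convolution of a tensor product B-spline of order $r$ with a test function having suitable moments. Since $\tilde\phi$ is a Schwartz function,
\[
\abs{1_{l=0}-\tilde\phi(\eta)}\leq C\min\{1,\abs{\eta+2\pi l}\}^r\left(1_{l=0}+(1+\abs{\eta})^{-m-d}\right).
\]
Let $Q:=Q^{\phi}_{\delta,y}$, $g\in\Test$ and $H:=w_h\min\{1,h\abs{\xi}\}^r\abs{\hat g}$. Formula~\eqref{e:poisson}, H\"older's inequality and $pm>d$ give
\[
w_h(\xi)\abs{\widehat{g-Qg}(\xi)}\leq CH(\xi)+C(1+\delta\abs{\xi})^{-d}\Big(\sum_lH(\xi+2\pi l/\delta)^q\Big)^{1/q}.
\]
We integrate the $q$th power and use $dq>d$ and~\eqref{e:weights}. This gives
\[
\norm{w_h\widehat{g-Qg}}_q\leq C\norm{H}_q\leq Ch^m\abs{g}_h,
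\]
and the estimate extends to all $g\in\B$ by density and~\eqref{e:holder}. Let $X$ be the grid with shift $y$ and $e:=f-s_{f,X}$. For small $h$ the function $Qe$ vanishes near the support of $u$. Therefore
\[
\langle e,u\rangle=\langle e-Qe,u\rangle\leq Ch^m\norm{\tilde u/w_h}_p\abs{e}_h,
\]
and Lemma~\ref{l:absorb} gives the upper bound. The criterion $\tilde u\in\Leb_p(\Rd)$ follows by monotone convergence.

Finally, let $u\geq0$ and let $p$ be even. For small $h$, the measure $\mu:=u*h^{-d}\phi(\cdot/h)$ is supported in $\Omega$. With $\zeta:=\tilde\phi(h\xi)$ we have $\abs{1-\zeta}\leq C\vartheta_h$, so
\[
\Delta(f,\mu)=\int\abs{\tilde u/w}^p\left(\tfrac1q+\tfrac1p\abs{\zeta}^p-\operatorname{Re}\zeta\right)\ud\lambda\leq Ch^{pm}\norm{\tilde u/w_h}_p^p
\]
by~\eqref{e:weights}. Choose $\chi\in\Test$ with $\chi\geq\abs{\phi}$. Lemma~\ref{l:norms}(iii) gives
\[
\rho(\mu)\leq\rho\big(u*h^{-d}\chi(\cdot/h)\big)=\norm{\tilde u\,\tilde\chi(h\,\cdot)}_p\leq C\norm{\tilde u/w_h}_p.
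\]
Theorem~\ref{t:direct} now yields $\omega(f,h)\leq Ch^{pm}\norm{\tilde u/w_h}_p^p$.
\end{proof}

Even exponents are singled out in~\cite{FHY} because they make the SVM solution a finite sum of kernel translates. They are also distinguished by their convergence behavior.

\begin{corollary}\label{c:even}
The exponent $p$ is an even integer if and only if, for every positive measure $\mu$ supported in the interior of $\Omega$, the bound $\omega_{\grid}(T\mu,h)=O(h^{pm})$ implies $\omega(T\mu,h)=O(h^{pm})$.
\end{corollary}

\begin{proof}
For even $p$ this is Proposition~\ref{p:grid}. For other $p$, Theorem~\ref{t:main} and Proposition~\ref{p:grid} show that we need a positive $\mu$ with $\tilde\mu\in\Leb_p(\Rd)$ and $\rho(\mu)=\infty$. We obtain it by a routine transfer of the failure of the majorant property, whose connection with restriction estimates goes back to~\cite{Mockenhaupt}.

By~\cite{Bachelis}, for every $M$ there are finite sequences with $\abs{b_k}\leq a_k$ such that the $\Leb_p(0,2\pi)$-norm of $\sum b_ke^{-ikt}$ exceeds $M$ times that of $\sum a_ke^{-ikt}$. Passing to real or imaginary parts, we may assume that the $b_k$ are real. Fix a closed ball with center $x_0$ in the interior of $\Omega$. For small $\eps$ the measure
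\[
\mu_a:=\sum_ka_k\psi\left(\frac{x-x_0}{\eps}-ke_1\right)\ud x
\]
is supported in this ball, and the analogous measure $\mu_b$ satisfies $\abs{\mu_b}\leq\mu_a$. The function $\tilde\psi$ decreases rapidly and is positive for $\abs{\xi}<2\pi$. Periodizing in the first frequency variable, we get
\[
\norm{\tilde\mu_a}_p^p\asymp\eps^{d(p-1)}\int_0^{2\pi}\Big|\sum_ka_ke^{-ikt}\Big|^p\ud t,
\]
and likewise for $b$. Thus $\rho(\mu_a)\geq\norm{\tilde\mu_b}_p\geq cM\norm{\tilde\mu_a}_p$. After normalization we have positive measures $\mu_j$ on the ball with $\norm{\tilde\mu_j}_p=1$ and $\rho(\mu_j)\geq4^j$. Testing with a cutoff function shows that their masses are bounded. The measure $\mu:=\sum_j2^{-j}\mu_j$ is as required, since $\rho(\mu)\geq2^{-j}\rho(\mu_j)$ for all $j$.
\end{proof}

\section{Examples for Mat\'ern Functions}\label{s:Matern}

Let $\Phi=G_{\theta,n}$ be the Mat\'ern function with $\theta>0$ and $n>d/2$, normalized by
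\[
\hat G_{\theta,n}(\xi)=(\theta^2+\abs{\xi}^2)^{-n}.
\]
We first take $p=4$. Then $m=3n/2$, $pm=6n$ and
\[
T\mu(x)=\iiint G_{\theta,3n}(x-y_1+y_2-y_3)\,\ud\mu(y_1)\ud\mu(y_2)\ud\mu(y_3).
\]
According to Theorem~\ref{t:main} and Lemma~\ref{l:norms}(iii), the minimal functions with $E(f,h)=O(h^{6n})$ are exactly these integrals, where $\mu$ is a measure on $\Omega$ with
\[
\abs{\mu}*\abs{\mu}\in\Leb_2(\Rd).
\]

Suppose that $\mu=v\,\ud x$ with $0\neq v\in\Leb_{4/3}(\Omega)$, and let $f=T\mu$. By~\eqref{e:deficit} we have $D_X(f)\leq\norm{v}_{\Leb_{4/3}(\Omega)}\norm{f-s_{f,X}}_{\Leb_4(\Omega)}$, so the lower bound of Theorem~\ref{t:main} carries over to the $\Leb_4$-error. Since $\tilde\mu$ is bounded, $f$ also belongs to the RKHS $\B_{G_{\theta,n}}^2(\Rd)$. It does not vanish identically on $\Omega$, because $\int f\ud\mu=\norm{f}_{\B}^q>0$. We can therefore apply Theorem~\ref{t:main} with $p=2$ to the minimal extension of $f|_{\Omega}$ in the RKHS. This proves the following comparison.

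\begin{corollary}
For these functions $f$, the largest $\Leb_4(\Omega)$-error over $\XX_h$ of interpolation in $\B_{G_{\theta,n}}^4(\Rd)$ has the exact order $h^{6n}$. The largest $\Leb_2(\Omega)$-error over $\XX_h$ of interpolation in $\B_{G_{\theta,n}}^2(\Rd)$ is not $o(h^{2n})$.
\end{corollary}

Next let $p\geq2$ be arbitrary, let $d\geq2$, and suppose that the unit sphere $\Sph$ lies in the interior of $\Omega$. Let $\sigma$ be its surface measure. The function $T\sigma$ is radial, and its value on the sphere is positive because $\int T\sigma\,\ud\sigma=\norm{\sigma}_{\B'}^p$. Let $f_p$ be the multiple of $T\sigma$ that equals $1$ on $\Sph$. Its dual element is a positive multiple of $\sigma$, so $f_p$ is \emph{the function of least norm that equals one on the sphere}.

\begin{corollary}\label{c:sphere}
We have $\omega_{\grid}(f_p,h)=O(h^{2n(p-1)})$ if and only if $p>2d/(d-1)$. Each of the bounds
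\[
\omega(f_p,h)=O(h^{2n(p-1)}),\qquad\sup_{X\in\XX_h}\int_{\Sph}\abs{1-s_{f_p,X}}\,\ud\sigma=O(h^{2n(p-1)})
\]
holds if and only if the extension operator $\varphi\mapsto\widetilde{\varphi\sigma}$ is bounded from $\Leb_{\infty}(\Sph)$ to $\Leb_p(\Rd)$. For $d=2$ and $p=4$ we have $\omega(f_4,h)\asymp h^{6n}\log\frac1h$ as $h\to0$.
\end{corollary}

\begin{proof}
The classical expansion (see~\cite[Chapter~VIII]{Stein})
\[
\tilde\sigma(\xi)=c_d\abs{\xi}^{-(d-1)/2}\cos\left(\abs{\xi}-\tfrac{(d-1)\pi}{4}\right)+O\big(\abs{\xi}^{-(d+1)/2}\big),\quad c_d>0,
\]
shows that $\tilde\sigma\in\Leb_p(\Rd)$ exactly when $p>2d/(d-1)$, and that $\norm{\tilde\sigma/w_h}_p^p\asymp\log\frac1h$ when $p=2d/(d-1)$. The first and last claims thus follow from Proposition~\ref{p:grid}. The second follows from Theorem~\ref{t:main} and the inequalities
\[
cD_X(f_p)\leq\int_{\Sph}\abs{1-s_{f_p,X}}\,\ud\sigma\leq\rho(\sigma)\norm{f_p-s_{f_p,X}}_{\M}.\qedhere
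\]
\end{proof}

Stein's restriction conjecture for bounded data asserts that the extension operator is bounded for all $p>2d/(d-1)$. By Corollary~\ref{c:sphere} it is equivalent to the statement that $f_p$ is superconvergent on scattered data whenever it is superconvergent on grids. We obtain no new restriction estimate in this way, but every known one becomes a sharp convergence theorem. In the plane, the theorem of Fefferman and Stein~\cite{Fefferman} shows that $f_p$ attains the order $2n(p-1)$ exactly when $p>4$. The space $\B_{G_{\theta,n}}^4(\mathbb R^2)$ used for the experiments in~\cite{FHY} is the critical case, where one logarithm is lost. The Stein--Tomas theorem~\cite[Chapter~IX]{Stein} gives the full order for $p\geq2(d+1)/(d-1)$ in every dimension, and the estimate stated in the recent preprint~\cite{OpenAI} gives it for $d=3$ and all $p>3$.

\end{document}
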